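# On the best accuracy of the modified Ridge predictor under regular and irregular marker maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genomic selection, Ridge regression may be improved by projecting the phenotypes on chosen singular directions of the marker matrix. Rabier and Grusea showed that, under imperfect linkage disequilibrium, the gain can be large if a single direction tags the signal. We determine the gain when the genotypes are produced by recombination. We consider $n$ independent individuals under Haldane's model, and a fixed number of causal loci with uniform positions and nonzero total effect. The $p$ markers have i.i.d. spacings, with relative fluctuations of size $\delta\le1/2$ whose law satisfies a mild density condition. For every $p$, and up to powers of $\log n$, the smallest expected loss of accuracy of the modified predictor is
$$\frac1p+\frac{1}{\sqrt{n+n^2\delta^2/p}} .$$
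The lower bound holds even if the directions are chosen with knowledge of the causal loci and of the noise. On equally spaced maps, the modification therefore gains at most logarithmic factors over the rate $n^{-1/2}$ of Ridge regression. For fixed $\delta>0$, it reaches $n^{-2/3}$ with $n^{2/3}$ markers, and falls back to $n^{-1/2}$ when $p\ge n$. The improvement comes from Anderson localization of the principal components.

**Keywords:** Accuracy, Anderson Localization, Genomic Selection, Lower Bound, Marker Density, Ridge Regression, Singular Value Decomposition.

## 1. Introduction and background

Genomic selection (Meuwissen et al. (2001)) ranks breeding candidates from their marker genotypes. The quantitative trait loci (QTLs) usually fall between markers, so linkage disequilibrium (LD) is imperfect. A breeder has to choose both a marker map and a predictor.

Rabier et al. (2018) proposed to apply Ridge regression after projecting the phenotypes on some of the singular directions of the marker matrix. Rabier and Grusea (2019) extended this *modified predictor* to imperfect LD. Their theory contains cases where it succeeds while Ridge regression fails completely. Yet their simulations, run on equally spaced markers, show gains in accuracy of at most about $0.02$. We ask how much the best choice of directions can gain, and how the answer depends on the map.

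### 1.1. A linear model on a chromosome

The genome of a haploid individual from a cross of two lines is a function $x(t)\in\{-1,1\}$ of the position $t\ge0$. Under Haldane's model, $x(0)$ is a fair sign, and the sign changes at the points of a unit-rate Poisson process, called crossovers. Thus $\mathbb E\,x(t)x(t')=e^{-2|t-t'|}$.

The markers lie at $0=t_1<\dots<t_p$, where
$$t_j-t_{j-1}=\frac Tp\,(1+\delta\xi_j),\qquad 0\le\delta\le\tfrac12 .$$
The $\xi_j$ are i.i.d., centered, and take values in $[-1,1]$. They have a density that is bounded below by a positive constant on some interval; the uniform law is an example. The case $\delta=0$ is the equally spaced map. We call $(t_{j-1},t_j)$ interval $j$.

Given the map, $m$ QTLs are placed independently and uniformly on $[t_1,t_p]$. For $n$ independent training individuals, $X$ (of size $n\times p$) and $X^\star$ (of size $n\times m$) contain the genotypes at the markers and at the QTLs. The phenotypes are
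$$Y=X^\star\beta^\star+\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
with $\varepsilon$ independent of everything else. The effects $\beta_a^\star$ are nonzero and $\sum_a\beta^\star_a\ne0$, that is, the two lines differ in genetic value.

The length $T$, the vector $\beta^\star$ and the law of $\xi_j$ are fixed. The parameters $p\ge2$ and $\delta$ may depend on $n$ in any way. The *design* consists of the map, the QTL positions and the training genomes.

### 1.2. Introducing the predictors

Let $X=\sum_s d_sP^{(s)}Q^{(s)\prime}$ be a singular value decomposition computed from $X$, with $d_1\ge d_2\ge\dots>0$. We consider
$$\tilde\beta=\sum_{s\in S}\frac{w_s}{d_s}\,Q^{(s)}P^{(s)\prime}Y,\qquad 1\ge w_1\ge w_2\ge\dots\ge0 .$$
The modified predictor corresponds to $w_s=d_s^2/(d_s^2+\lambda)$, with $\lambda\ge0$ and an arbitrary set $S$.

A *rule* is any measurable choice of $S$ and $(w_s)$. It may depend on the design, on $\beta^\star$ and on $\varepsilon$. A rule is *monotone* if $S$ contains all indices. Ridge regression and principal component regression are monotone, however they are tuned.

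### 1.3. Introducing the accuracy

Let $x_{new}$ and $x^\star_{new}$ be the marker and QTL genotypes of an independent test individual. Given the design, the genotypic accuracy is
$$\tilde\rho_g=\operatorname{Cor}\big(x_{new}'\tilde\beta,\ x_{new}^{\star\prime}\beta^\star\big),$$
with $\tilde\rho_g=0$ for the null predictor. The oracle accuracy is $1$. We study the expected loss $\mathcal L=\mathbb E(1-\tilde\rho_g)$.

**Notation.** Throughout, $n$ is large. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed quantities. The symbol $\lessapprox$ also hides a fixed power of $\log n$. All bounds are uniform in $p$ and $\delta$.

### 1.4. Contributions and roadmap

Section 2 gives the smallest possible loss, up to logarithmic factors, and compares it with that of monotone rules. Section 3 states the two facts about singular vectors on which these results rest. Section 4 draws the consequences for the number of markers. All proofs are in Section 5.

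## 2. General expression for the best accuracy

### 2.1. Existing results

Lemma 7 of Rabier and Grusea (2019) concerns an estimate of the accuracy computed on the training genotypes. It assumes that one singular direction tags the signal. We study the accuracy on a new individual, and we derive from the genetic model how many directions carry the signal.

Selecting components by their association with the phenotype was examined empirically by Dadousis et al. (2014). The thresholding rule used below is that of Donoho and Johnstone (1994), applied in the singular basis as in Silin and Fan (2022). The latter authors bound the error through the decay of the eigenvalues and of the coefficients in that basis. The population eigenvalues have the same order on all our maps, so the work here lies in controlling the coefficients.

For Gaussian designs, Kim et al. (2026) prove that principal component regression is optimal among monotone filters, up to a constant. The selection of $S$ takes us outside that class. The rate $n^{-1/2}$ is familiar from learning curves for Ornstein–Uhlenbeck processes (Sollich and Halees (2002)). To our knowledge, the lower bound for arbitrary selection and the effect of marker spacing on the exponent are new.

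### 2.2. Results

Define
$$K_0=\Big(\frac{\delta^2}{p}+\frac1n\Big)^{-1/2},\qquad \mathcal E=\frac1p+\frac{K_0}{n}.$$
The following theorems hold in the model of Section 1.1.

**Theorem 1 (Lower bound).** *Every rule satisfies $\mathcal L\gtrapprox\mathcal E$.*

The proof is given in Section 5.4. The theorem covers rules that use a denser training map, or a LASSO estimate of $\beta^\star$, to choose $S$.

**Theorem 2 (Monotone rules).** *Every monotone rule satisfies $\mathcal L\gtrapprox p^{-1}+n^{-1/2}$. Ridge regression with $\lambda=\max(p,n/p)$ satisfies $\mathcal L\lesssim p^{-1}+n^{-1/2}$.*

The proof is given in Section 5.5.

**Theorem 3 (The lower bound is attained).** *If $p\le n/\log^4n$, take $\lambda=0$ and $S=\{s:|P^{(s)\prime}Y|>\log n\}$. Otherwise, take Ridge regression with $\lambda=p$. This modified predictor satisfies $\mathcal L\lessapprox\mathcal E$.*

The proof is given in Section 5.6. This rule uses only $X$ and $Y$.

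## 3. How the signal spreads over the singular directions

Let $k_a$ be the index of the interval containing QTL $a$. Moving each QTL to the next marker gives the vector $\beta=\sum_a\beta_a^\star e_{k_a}\in\mathbb R^p$. Put
$$\theta_s=P^{(s)\prime}X^\star\beta^\star,\qquad \theta_s^0=P^{(s)\prime}X\beta=d_s\sum_a\beta_a^\star Q^{(s)}_{k_a}.$$
The noise has variance one in each direction. The next two lemmas therefore describe how many directions are worth keeping.

**Lemma 1 (Extended directions).** *Let $p\ge\sqrt n$, $K=K_0/\log n$ and $\mathcal H=\{s:d_s^2\ge np/K^2\}$. Then*
$$\mathbb E\min\big(K,\ \#\{s\in\mathcal H:|\theta_s^0|\ge2\}\big)\gtrsim K .$$

**Lemma 2 (Localized directions).** *If $p\le n/\log^4n$, then*
$$\mathbb E\sum_s\min\big((\theta_s^0)^2,1\big)\lessapprox K_0+n/p .$$

The proofs are given in Sections 5.2 and 5.3. Let us give some intuition.

The inverse of the LD matrix describes a harmonic chain whose masses are essentially the marker spacings. With random masses, such a chain has localized eigenvectors (Matsuda and Ishii (1970), Ajanki and Huveneers (2011)). Here the first $K_0$ eigenvectors resemble sinusoids, and most of them feel every QTL. An eigenvector of rank $K\gg K_0$ occupies only a fraction $(K_0/K)^2$ of the chromosome. Among the ranks between $K$ and $2K$, about $K_0^2/K$ eigenvectors thus reach a given QTL. Sampling mixes eigenvectors, and we keep about $K/K_0$ spectral neighbours of each. Every such band then costs about $K_0$ directions instead of $K$.

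## 4. Application to the number of markers

Evaluating $\mathcal E$ gives the following orders of the best loss, up to powers of $\log n$.

| | $p\le n^{1/2}$ | $n^{1/2}\le p\le n^{2/3}$ | $n^{2/3}\le p\le n$ | $p\ge n$ |
|---|---|---|---|---|
| Monotone rules, any $\delta$ | $1/p$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Modified predictor, $\delta=0$ | $1/p$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Modified predictor, fixed $\delta>0$ | $1/p$ | $1/p$ | $\sqrt p/n$ | $n^{-1/2}$ |

**Corollary.** *In the model of Section 1.1, the infimum of $\mathcal L$ over all $p$ and all rules is $\min\{n^{-1/2},(n\delta)^{-2/3}\}$, up to powers of $\log n$.*

An irregular map thus improves the exponent as soon as $\delta$ is polynomially larger than $n^{-1/4}$. The best number of markers is then about $(n\delta)^{2/3}$, and polynomially more markers make the accuracy worse.

These results are asymptotic. We have not optimized the logarithmic factors, and we claim no numerical gain at a given sample size. Related individuals and maps with unbounded spacing ratios are not covered. The lower bounds concern the predictors of Section 1.2, and do not apply to methods that estimate the QTL positions and regress on them (compare McKeague and Sen (2010)).

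## 5. Proofs

### 5.1. Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We write $M_j$ for column $j$ of a matrix $M$, and $\odot$ for the entrywise product. We use two matrix inequalities.

**(T1)** Consider a martingale, started at $0$, of matrices with at most $n$ rows and columns. Suppose that its increments have norm at most $R$, and both predictable quadratic variations have norm at most $v$. Then its norm is at most $C(t\sqrt v+t^2R)$ with probability at least $1-4ne^{-t^2}$ (Tropp (2011)). The same bound holds for a centered sum sampled without replacement, with $v$ computed as for sampling with replacement (Gross and Nesme (2010)).

**(T2)** Let $\Xi_i$ be independent, centered and symmetric, with $\|\Xi_i\|\le R$ and $\sum\mathbb E\,\Xi_i^2\preceq V$. For $t\ge\|V\|^{1/2}+R/3$, we have (Tropp (2015), Chapter 7)
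$$\mathbb P\Big(\Big\|\sum\Xi_i\Big\|\ge t\Big)\le 8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big).$$

We also need two elementary bounds. For a sequence $v$ on $\ell$ consecutive integers,
$$\max v_j^2\le2\min v_j^2+2\ell\sum(v_j-v_{j-1})^2. \tag{1}$$
Next, let $Z_1,\dots,Z_p$ be martingale differences in $\mathbb R^n$, with $\mathbb E\|Z_j\|^2=1$ and conditional covariances at most $\gamma I$. Then
$$\mathbb E\Big(\sum_{i\ne j}u_iv_jZ_i'Z_j\Big)^2\le4\gamma\|u\|^2\|v\|^2. \tag{2}$$
Indeed, the part with $i<j$ is a martingale of variance at most $\gamma\sum_jv_j^2\,\mathbb E\|\sum_{i<j}u_iZ_i\|^2$, and the other part is symmetric.

**From accuracy to risk.** Let $R(b)=\mathbb E_{new}(x_{new}'b-x_{new}^{\star\prime}\beta^\star)^2$ and $\sigma_G^2=R(0)$. The variable $\frac12x(0)+\frac12x(t_p)+\int_0^{t_p}x$ has variance $1+t_p$, and covariance $1$ with each $x(t)$, $0\le t\le t_p$. Hence $\sigma_G^2\ge(\sum_a\beta_a^\star)^2/(1+t_p)$, and $\sigma_G^2\asymp1$. Since $\sigma_G^2\big(1-\max(\tilde\rho_g,0)^2\big)=\min_{a\ge0}\mathbb E_\varepsilon R(a\tilde\beta)$, we obtain
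$$1-\tilde\rho_g\asymp\min_{a\ge0}\mathbb E_\varepsilon R(a\tilde\beta). \tag{3}$$

With probability at least $1/2$, no marker and no other QTL lies within $T/(20(p+m))$ of the first QTL. The test individual has exactly one crossover in this neighbourhood with probability $\asymp1/p$. That crossover is equally likely to fall on either side of the QTL, whatever the genotypes elsewhere. Therefore every rule satisfies
$$\mathcal L\gtrsim1/p. \tag{4}$$
As $\mathcal L\le2$, this settles the case of bounded $p$, and we now take $p$ large.

Each QTL is within $O(1/p)$ of its marker, so
$$R(\beta)\lesssim1/p,\qquad \mathbb E\sum_s(\theta_s-\theta_s^0)^2\le\mathbb E\|X^\star\beta^\star-X\beta\|^2\lesssim n/p. \tag{5}$$
Given the map and $X$, the $k_a$ are independent, and each takes every value in $\{2,\dots,p\}$ with probability $\asymp1/p$.

**Markov covariance matrices.** A *chain* is a vector $r=(r_2,\dots,r_p)$ with $0.8\,T/p\le1-r_j\le3.2\,T/p$. Let $\Sigma(r)$ be the symmetric matrix with unit diagonal and entries $r_{i+1}\cdots r_j$ for $i<j$. Then $\Sigma(r)=LL'$, where
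$$(L^{-1}g)_1=g_1,\qquad (L^{-1}g)_j=\frac{g_j-r_jg_{j-1}}{\sqrt{1-r_j^2}} .$$
Put $J=\Sigma(r)^{-1}$ and $\mu_j=(1-r_j^2)/r_j\asymp1/p$. Expanding $\|L^{-1}g\|^2$ gives
$$g'Jg=\sum_{j\ge2}\frac{(g_j-g_{j-1})^2}{\mu_j}+\sum_{j\ge2}\frac{1-r_j}{2(1+r_j)}(g_{j-1}^2+g_j^2)+\frac{g_1^2+g_p^2}2 . \tag{6}$$
For $1\le K\le p$, we write $E_K=K^2/p$.

**Lemma 3.** *For every chain and every $1\le K\le p$:*

*(i) $b'\Sigma(r)b\asymp B_1^2+p^{-1}\sum_{j\ge2}B_j^2$, where $B_j=\sum_{i\ge j}b_i$;*

*(ii) $[(J+E_K)^{-1}]_{jj}\lesssim1/K$ for all $j$;*

*(iii) $\Gamma=L'(\Sigma(r)+E_K^{-1})^{-1}L$ satisfies $\Gamma\preceq I$ and $\Gamma_{jj}\lesssim K/p$ for $j\ge2$. In particular, $\operatorname{tr}\Gamma\lesssim K$.*

*Proof.* By (1) and (6), $g'Jg\asymp g_1^2+p\sum(g_j-g_{j-1})^2$. Since $b'g=B_1g_1+\sum_{j\ge2}B_j(g_j-g_{j-1})$, (i) follows by duality. Applying (1) on $\asymp p/K$ indices around $j$ gives $g'(J+E_K)g\gtrsim Kg_j^2$, which is (ii).

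For (iii), note that $\Gamma=E_K(H+E_K)^{-1}$ with $H=(L'L)^{-1}$. Given $u$, put $v_j=u_j/\sqrt{1-r_j^2}$ for $j\ge2$. Then $u'Hu\ge\sum_{j=2}^{p-1}(v_j-r_{j+1}v_{j+1})^2$. By (1),
$$u'(H+E_K)u\gtrsim\sum_{i=2}^{p-1}(v_i-v_{i+1})^2+\frac{K^2}{p^2}\sum_{i\ge2}v_i^2\gtrsim\frac Kp\,v_j^2\asymp Ku_j^2. \qquad\square$$

Given the map, the marker covariance is $\Sigma=\Sigma(r^0)$, with $r_j^0=e^{-2(t_j-t_{j-1})}$. Let $\hat\Sigma=X'X/n$ and $\|b\|_\Sigma^2=b'\Sigma b$.

**Lemma 4.** *Let $1\le K\le\min(p,n/\log^4n)$ and $\tau=1/E_K$. Then w.o.p. $\frac12(\Sigma+\tau)\preceq\hat\Sigma+\tau\preceq2(\Sigma+\tau)$. If $p\le n/\log^4n$, this also holds with $\tau=0$.*

*Proof.* Let $x$ be the marker vector of an individual with $c$ crossovers, and let $u=L^{-1}x$. Then $|u_1|=1$ and $\sum_{j\ge2}|u_j|\lesssim\sqrt p\,(1+c)$. By Lemma 3(iii),
$$x'(\Sigma+\tau)^{-1}x=u'\Gamma u\le\Big(\sum_j|u_j|\Gamma_{jj}^{1/2}\Big)^2\lesssim K(1+c)^2.$$
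W.o.p. every individual has $c\le\log n$, and truncation at this level changes the covariance of $(\Sigma+\tau)^{-1/2}x$ negligibly. Apply (T2) to the sample covariance of these vectors, with $R\asymp K\log^2n/n$, $V=R\,\Sigma(\Sigma+\tau)^{-1}$ and $t=1/4$. Here $\operatorname{tr}V/\|V\|\lesssim K$. For $\tau=0$, the same argument applies with $\Gamma=I$ and $K=p$. $\square$

### 5.2. Proof of Lemma 1

We treat the irregularity of the map and the sampling noise as a single perturbation, using the relative perturbation method (see Jirak and Wahl (2023)).

Let $\bar r=\mathbb Er_j^0$, and let $\bar\Sigma=\bar L\bar L'$ be the matrix of the constant chain $\bar r$. Its spectrum is classical (Kac et al. (1953)). With $F(\vartheta)=(1-\bar r^2)/|1-\bar re^{i\vartheta}|^2$, the eigenvalues and unit eigenvectors are
$$\lambda_l=F(\vartheta_l),\qquad g_l(j)=\sqrt{\frac2{p+\lambda_l}}\,\sin(j\vartheta_l+\phi_l),\qquad p\vartheta_l+\int_0^{\vartheta_l}F=l\pi,$$
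for $1\le l\le p$ and suitable phases $\phi_l$. Since $0\le F\lesssim p$, we have $\lambda_l\asymp p/l^2$. Also, $|\lambda_l^{-1}-\lambda_k^{-1}|\asymp|l^2-k^2|/p$ when $k=o(p)$. The unit vectors $u_l=\sqrt{\lambda_l}\,\bar L^{-1}g_l$ satisfy $|u_l(j)|\le\sqrt{2/p}$ for $j\ge2$.

Put $Z=X(\bar L')^{-1}/\sqrt n$ and $W=Z'Z-I$, so that $\hat\Sigma-\bar\Sigma=\bar LW\bar L'$. With $\eta_j=X_{j-1}\odot X_j$, we have for $j\geq2$
$$Z_j=\frac{X_{j-1}\odot(\eta_j-\bar r\mathbf 1)}{\sqrt{n(1-\bar r^2)}} .$$
Under the joint law of the map and the genotypes, the $\eta_j$ are i.i.d. with mean $\bar r\mathbf 1$. Their coordinates have variance $1-\bar r^2$ and pairwise covariance $\operatorname{Var}r_j^0\lesssim\delta^2/p^2$. So (2) applies with $\gamma\lesssim K_0^{-2}$.

The diagonal entries are $W_{11}=0$ and $W_{jj}=-2\bar r(\mathbf 1'\eta_j/n-\bar r)/(1-\bar r^2)$. They are independent and centered, with variance $\lesssim p/K_0^2$. Together with the bound on $u_l(j)$, this yields
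$$\mathbb E(u_l'Wu_{l'})^2\lesssim K_0^{-2}\quad\text{for all }l,l'.$$

Fix a small constant $c_1$ and an index $k\in[c_1K/2,c_1K]$. Consider a circle around $\lambda_k$ whose radius is $\asymp\lambda_k/k$ and is less than half the distance to the other eigenvalues. On this circle,
$$\frac{\lambda_l}{|\lambda_l-z|}\lesssim\gamma_l:=\frac{k^2}{k+|l^2-k^2|},\qquad\text{and}\qquad\sum_l\gamma_l\lesssim k\log k .$$
Hence, uniformly on the circle,
$$\big\||\bar\Sigma-z|^{-1/2}(\hat\Sigma-\bar\Sigma)|\bar\Sigma-z|^{-1/2}\big\|^2\lesssim\sum_{l,l'}\gamma_l\gamma_{l'}(u_l'Wu_{l'})^2 .$$
The right side has expectation $\lesssim(k\log k/K_0)^2\lesssim c_1^2$, so it is $O(c_1^2)$ with probability at least $1/2$.

On that event, the Neumann series shows that the spectral projectors of $\hat\Sigma$ and $\bar\Sigma$ inside the circle differ by $O(c_1)$. There is thus an index $s$ with $d_s^2\asymp np/k^2$ and $\|Q^{(s)}\mp g_k\|=O(c_1)$. For small $c_1$, it belongs to $\mathcal H$. Distinct values of $k$ give distinct values of $s$.

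We have $k\to\infty$ and $\vartheta_k\to0$. So $g_k(j)\ge c/\sqrt p$ for at least $p/4$ indices, and $g_k(j)\le-c/\sqrt p$ for at least $p/4$ others. For small $c_1$, it follows that $d_sQ_j^{(s)}\ge c'\sqrt n/k$ for at least $p/5$ indices, and $d_sQ_j^{(s)}\le-c'\sqrt n/k$ for at least $p/5$ others. Moreover, $\sqrt n/k\to\infty$. Whatever $k_2,\dots,k_m$ are, one of these two sets therefore consists of values of $k_1$ for which $|\theta_s^0|\ge2$. The index $k_1$ falls in that set with probability bounded below. Summing over $k$ proves the lemma. $\square$

### 5.3. Proof of Lemma 2

It suffices to bound the expectation of $\sum_s\min\big(d_s^2(Q_k^{(s)})^2,1\big)$, averaged over $k$. This sum is at most $p$, so we may restrict to events that hold w.o.p.

Let $\hat E_s=n/d_s^2$ be the eigenvalues of $\hat\Sigma^{-1}$. Lemmas 3 and 4 give $[(\hat\Sigma^{-1}+E_K)^{-1}]_{kk}\lesssim1/K$ for $1\le K\le p$. Hence
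$$\#\{s:\hat E_s\le4E_K\}\lesssim K,\qquad\sum_{\hat E_s\ge E_K}d_s^2(Q_k^{(s)})^2\lesssim n/K. \tag{7}$$

Set $K_-=K_0\log^2n$ and $K_+=\min(p,n/K_0)/\log^{C_0}n$. The constant $C_0\ge4$ is chosen in Step 4, and no exponent hidden in Steps 1–4 depends on it. If $K_+<1$, then $p\le n/p$ and the lemma is trivial. If $1\le K_+\le K_-$, it follows from (7) with $K=K_+$.

Otherwise, (7) handles the indices with $\hat E_s\le E_{K_-}$ or $\hat E_s\ge E_{K_+}$. There remain $O(\log n)$ bands $[E_K,4E_K]$ with $K_-\le K\le K_+$. We fix one and show that it contributes $\lessapprox K_0$. In this case $K_0^2\asymp p/\delta^2$ and $K\le p\le K_0^2$. Define
$$\ell=\lceil p(K_0/K)^2\log^2n\rceil=o(p),\qquad h=E_K/K_0\gg1/p .$$

We work with the *empirical* chain $r_j=X_{j-1}'X_j/n=1-2n_j/n$, where $n_j$ counts the recombinants in interval $j$. It is a chain w.o.p., and conditioning on this event keeps the $r_j$ i.i.d. From now on $L$, $J$ and $\mu_j$ refer to this chain. With $\bar\mu=\mathbb E\mu_j$, we have
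$$|\mu_j/\bar\mu-1|\le2/3,\qquad \operatorname{Var}\mu_j\asymp\frac{\delta^2}{p^2}+\frac1{np}=\frac1{pK_0^2}.$$

**Step 1: growth of solutions.** This step follows the phase expansion of Pastur and Figotin (1992). Fix $E\in[E_K/4,16E_K]$ and consider
$$g_j=\varrho_jg_{j-1}+\mu_jv_j,\qquad v_{j+1}=v_j/\varrho_j-Eg_j. \tag{8}$$
For $\varrho_j=r_j$, this is the equation $(Jg)_j=Eg_j$ at interior indices. For $\varrho_j=1$, it gives $2v_j-v_{j-1}-v_{j+1}=E\mu_jv_j$. We treat both cases.

Define $\omega\asymp K/p$ by $2-2\cos\omega=E\bar\mu$, and put
$$\zeta_j=(e^{i\omega}-1)v_j-Eg_{j-1},\qquad\varphi_j=\arg\zeta_j,\qquad\alpha_j=-\frac{E(\mu_j-\bar\mu)}{\sin\omega}.$$
Then $|\zeta_j|\asymp\omega|v_j|+E|g_{j-1}|$ and $\operatorname{Im}\zeta_j=v_j\sin\omega$. Substituting in (8),
$$\zeta_{j+1}=e^{i\omega}\zeta_j\big(1+\alpha_j\sin\varphi_j\,e^{-i\varphi_j}+O(1/p)\big), \tag{9}$$
with no error term when $\varrho_j=1$. The $\alpha_j$ are i.i.d. and centered, with $|\alpha_j|\le0.7\,\omega$. Their variance $\kappa$ satisfies $\kappa\ell\asymp\log^2n$.

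Start at an index $j_0$ from a nonzero state that is independent of $(r_j)_{j\ge j_0}$. We claim that over $\ell'\in[\ell,2\ell]$ steps, w.o.p.,
$$\log|\zeta|\text{ increases by at least }c\log^2n,\qquad\varphi\text{ increases by }\ell'\omega+O(\log^2n). \tag{10}$$
Indeed, by (9),
$$\log\frac{\zeta_{j+1}}{\zeta_j}=i\omega+\alpha_j\sin\varphi_j\,e^{-i\varphi_j}+\frac{\alpha_j^2}8(1-e^{-2i\varphi_j})^2+O(|\alpha_j|^3+1/p).$$
For a bounded function $f$, the sums $\sum\alpha_jf(\varphi_j)$ and $\sum(\alpha_j^2-\kappa)f(\varphi_j)$ are martingales. By (T1), they are $O(\log^{7/4}n)$ w.o.p. In particular, $\sum\alpha_j^2\lesssim\log^2n$ and $\sum|\alpha_j|^3=o(1)$.

For $q=2,4$, (9) also gives
$$e^{-iq\varphi_{j+1}}=e^{-iq\omega}e^{-iq\varphi_j}\big(1+iq\alpha_j\sin^2\varphi_j+O(\alpha_j^2+1/p)\big).$$
Summing over $j$ yields $\omega|\sum e^{-iq\varphi_j}|\lesssim\log^2n$. As $\kappa\le\omega^2$, we get $\kappa|\sum e^{-iq\varphi_j}|=o(1)$. The total increment of $\log\zeta$ is therefore $i\ell'\omega+\kappa\ell'/8+o(\log^2n)$, which proves (10).

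**Step 2: counting eigenvalues.** We show that w.o.p.
$$\text{each interval of length }h\text{ in }[E_K/2,8E_K]\text{ contains }\lessapprox K/K_0\text{ eigenvalues of }J. \tag{11}$$
The last two terms of (6) have norm $O(1/p)$ and rank two respectively, so we may discard them. Let $\mathcal D(v)=\sum_{j=1}^p(v_{j+1}-v_j)^2$, with $v_1=v_{p+1}=0$. The number of eigenvalues of the remaining matrix in $(0,E]$ equals the number $N(E;\mu)$ of nonpositive eigenvalues of the form $\mathcal D(v)-E\sum\mu_jv_j^2$.

Cut the indices into blocks with lengths in $[\ell,2\ell]$. By Sturm's theorem, the count for one block is, up to $O(1)$, the number of sign changes of a solution $v$ of (8) with $\varrho_j=1$. The phase steps in (9) lie in $(0,\pi)$. So by (10), this count is $\ell'\omega/\pi+O(\log^2n)$ w.o.p., and we then call the block good.

By interlacing, replacing one good block by another changes $N$ by $O(\log^2n)$. There are at most $(K/K_0)^2$ blocks, and they remain independent when conditioned to be good. The bounded differences inequality gives a deterministic $\bar N(E)$ such that
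$$|N(E;\mu)-\bar N(E)|\lessapprox K/K_0\quad\text{w.o.p.} \tag{12}$$

We compare nearby values of $E$ by a small change of measure, in the spirit of Chatterjee (2019). The law of $\xi_j$ is a mixture in which one component has density $\phi^2$, with $\phi$ smooth and compactly supported in $(-1,1)$. Add $c_2/\sqrt p$ to every $\xi_j$ drawn from this component. The squared Hellinger distance per coordinate is $O(c_2^2/p)$. For small $c_2$, the new masses $\mu'$ and the old masses $\mu$ thus have laws at total variation distance at most $1/2$.

Each shifted recombination probability increases by an amount $\asymp1/(pK_0)$. Couple the recombinations monotonically, so that $\mu_j'\ge\mu_j$. Let $b=\lceil p/(K\log n)\rceil$. Both $b$ and $bn/(pK_0)$ are at least $\log^3n$. By Chernoff's bound, w.o.p. any $b$ consecutive intervals gain a total mass $\gtrsim b/(pK_0)$. Applying (1) on blocks with lengths in $[b,2b]$ gives
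$$\sum_j(\mu'_j-\mu_j)v_j^2\gtrsim\frac{\|v\|^2-8b^2\mathcal D(v)}{pK_0}.$$
If $\mathcal D(v)\le20E_K\sum\mu_jv_j^2$, then $b^2\mathcal D(v)=o(\|v\|^2)$, and so $\sum\mu_j'v_j^2\ge(1+c/K_0)\sum\mu_jv_j^2$. By the min-max principle, w.o.p.
$$N\big((1+c/K_0)E;\mu\big)\le N(E;\mu').$$
The bound (12) holds for $\mu'$ with probability at least $1/2-o(1)$. All these events therefore intersect, and $\bar N((1+c/K_0)E)-\bar N(E)\lessapprox K/K_0$. Using (12) on a geometric grid of ratio $1+c/K_0$ proves (11).

**Step 3: localization.** The indices $k$ within $\ell+2$ of an end form a fraction $\lesssim\ell/p$ of all indices. By (7), they contribute $\lesssim K\ell/p\lessapprox K_0$ on average.

Fix any other $k$, and let $J_\Lambda$ be the principal submatrix of $J$ on $\Lambda=[k-\ell,k+\ell]$. By Lemma 3(ii), $\operatorname{tr}(J_\Lambda+E_K)^{-1}\lesssim\ell/K$. Hence
$$J_\Lambda\text{ has }\lessapprox K_0^2/K\text{ eigenvalues below }20E_K. \tag{13}$$
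Let $\Pi$ be the spectral projector of $J$ on the points of $[E_K/2,8E_K]$ at distance at least $h$ from the spectrum of $J_\Lambda$. We claim that
$$\mathbb E\|\Pi e_k\|^2\le n^{-10}. \tag{14}$$

Fix $E\in[E_K/4,16E_K]$, and work on the event that $E$ is at distance at least $h/2$ from that spectrum. The vector $g=(J_\Lambda-E)^{-1}e_{k+\ell}$ has norm at most $n$. It is a multiple of the solution of (8), with $\varrho_j=r_j$, started from $(v_{k-\ell},g_{k-\ell-1})=(1,0)$. Applying (10) between $k$ and $k+\ell$ gives $|g_k|\le n^{-50}$ outside an event of negligible probability. Reversing the chain gives the same bound at the other end of $\Lambda$.

By symmetry of $J_\Lambda$, the vector $y=(J_\Lambda-E)^{-1}e_k$ is thus at most $n^{-50}$ in absolute value at both ends of $\Lambda$. Extended by zero, it satisfies $\|y\|\le n$ and $\|(J-E)y-e_k\|\le n^{-48}$. With $\eta=n^{-20}$, the spectral measure of $e_k$ for $J$ therefore gives mass at most $4\eta^2n^2$ to $[E-\eta,E+\eta]$. Taking expectations, integrating over $E$ and dividing by $2\eta$ proves (14).

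**Step 4: from the chain to the sample.** Condition on a chain $r$ satisfying (11). The sets of recombinants are then independent uniform subsets of sizes $n_j\asymp n/p$.

Put $Z=X(L')^{-1}/\sqrt n$ and $W=Z'Z-I$, so that $\hat\Sigma-\Sigma(r)=LWL'$. The columns of $Z$ are as in Section 5.2, with $r_j$ in place of $\bar r$. They are martingale differences of norm exactly one, with conditional covariances at most $I/(n-1)$. In particular, $W$ has zero diagonal, which is the reason for using the empirical chain.

Cut $[E_K,4E_K]$ into windows with lengths in $[h/2,h]$. For a window with center $E$, put
$$z=E+ih,\qquad M=|I-z\Sigma(r)|^{-1/2},\qquad A=|z|^{1/2}ML.$$
As $E'$ ranges over the spectrum of $J$, the eigenvalues of $M^2$ are $E'/|E'-z|$, and those of $A'A$ are $|z|/|E'-z|$. Moreover, $A'A\preceq CK_0\Gamma$. By Lemma 3(iii) and (11),
$$\|M\|^2+\|A\|^2\lesssim K_0,\qquad\|A_j\|^2\lesssim K_0K/p\ \ (j\ge2),\qquad\|A\|_F^2\lessapprox K. \tag{15}$$

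We claim that w.o.p. $\|AWA'\|\le1/2$. Write
$$AWA'=\Xi+\Xi',\qquad\Xi=\sum_jU^{(j)}Z_jA_j',\qquad U^{(j)}=\sum_{i<j}A_iZ_i' ,$$
and let $\varsigma=KK_0/n\le\log^{-C_0}n$. W.o.p. $\|Z\|\lesssim1$, by Lemmas 3(i) and 4. Also, w.o.p. no individual has more than $\log n$ recombinations, so that $\sum_{j\ge2}|Z_{ij}|\lessapprox\sqrt{p/n}$ for each row $i$. Stop the martingale $\Xi$ as soon as the columns already revealed violate one of these bounds.

Before stopping, (15) gives $\|U^{(j)}\|^2\lesssim K_0$ and $\|U^{(j)}\|_F^2\lessapprox K$, and each column of $U^{(j)}$ has norm $\lessapprox\sqrt\varsigma$. Both predictable variations of $\Xi$ are therefore $\lesssim\|A\|^2\|A\|_F^2/n\lessapprox\varsigma$.

Up to a factor $\asymp\sqrt{p/n}$, the vector $U^{(j)}Z_j$ is a centered sum of $n_j$ signed columns of $U^{(j)}$, sampled without replacement. By (T1), w.o.p. given the past,
$$\|U^{(j)}Z_j\|\,\|A_j\|\lessapprox\Big(\sqrt{K/n}+\sqrt{p\varsigma/n}\Big)\sqrt{K_0K/p}\lesssim\sqrt\varsigma .$$
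The increments are always bounded by a power of $n$, so truncating them at this level and recentering has a negligible effect. A second use of (T1) gives $\|\Xi\|\lessapprox\sqrt\varsigma$. The claim follows for $C_0$ large enough.

Since $M(I-z\Sigma(r))M$ is unitary, the claim implies
$$(I-z\hat\Sigma)^{-1}=MGM,\qquad\|G\|\le2 .$$
The left side has singular values $\hat E_s/|\hat E_s-z|$. These are at least $K_0/2$ when $\hat E_s$ lies in the window. We draw two consequences.

- **(a)** The $(2i-1)$-th singular value of $MGM$ is at most twice the $i$-th singular value of $M^2$. If the window contains $2i-1$ values $\hat E_s$, then $J$ has $i$ eigenvalues within $O(h)$ of $E$. By (11), the window contains $\lessapprox K/K_0$ values $\hat E_s$.
- **(b)** For every vector $f$, the sum of $(Q^{(s)\prime}f)^2$ over the window is at most $4K_0^{-2}\|MGMf\|^2\lesssim\|Mf\|^2/K_0$.

**Step 5: conclusion.** Call a window *near* if it is within $2h$ of the spectrum of $J_\Lambda$, and *far* otherwise. By (13) and (a), the near windows contain $\lessapprox K_0$ values $\hat E_s$ in all. Each contributes at most one.

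For the far windows, (14) allows us to replace $e_k$ by $e=e_k-\Pi e_k$. Let $\nu$ be the spectral measure of $e$ for $J$. Its support is at distance at least $h$ from every far window. For $E$ in such a window, we can define
$$y(E)=J(J-E)^{-1}e,\qquad u(E)=\sqrt{E_K}\,L'y(E).$$
These vectors depend only on $r$. Writing $\dot u$ for the derivative in $E$, we have
$$\|u(E)\|^2=E_K\int\frac{E'\,d\nu(E')}{(E'-E)^2},\qquad h\|\dot u(E)\|\le\|u(E)\|.$$
Since $(I-E\Sigma(r))y(E)=e$ and $Q^{(s)\prime}(I-\hat E_s\hat\Sigma)=0$,
$$Q^{(s)\prime}e=\hat E_s\,Q^{(s)\prime}LWL'y(\hat E_s).$$

On a window $\mathcal W$, any smooth $f$ satisfies $\sup f^2\lesssim h^{-1}\int_{\mathcal W}(f^2+h^2\dot f^2)$. Apply this to $f=Q^{(s)\prime}LWu$, sum over $s$, and use (b). We obtain
$$\sum_{\hat E_s\in\mathcal W}(Q^{(s)\prime}e)^2\lesssim\frac1{E_K}\int_{\mathcal W}\big(\|AWu\|^2+h^2\|AW\dot u\|^2\big)\,dE .$$
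By (2) and (15), $\mathbb E(\|AWu\|^2\mid r)\lessapprox(K/n)\|u\|^2$, and likewise for $\dot u$. Summed over the far windows, the right side has conditional expectation
$$\lessapprox\frac Kn\iint_{\rm far}\frac{E'\,dE\,d\nu(E')}{(E'-E)^2}\lesssim\frac{KK_0}n\int\frac{E_K\,d\nu(E')}{E'+E_K}\lesssim\frac{K^2K_0}{np},$$
where the last step is Lemma 3(ii). In the band, $d_s^2\le np/K^2$. The far windows therefore contribute $\lessapprox K_0$ as well. $\square$

### 5.4. Proof of Theorem 1

If $p<\sqrt n$, then (4) suffices. Let $p\ge\sqrt n$, and take $K$ and $\mathcal H$ as in Lemma 1. We first show that an error in the directions of $\mathcal H$ is also an error on the test individual, even when $p>n$.

**Lemma 5.** *On a set of designs of probability $1-o(1)$, every $b$ in the row space of $X$ satisfies*
$$\sum_{s\in\mathcal H}\big(P^{(s)\prime}X(b-\beta)\big)^2\lessapprox n\|b-\beta\|_\Sigma^2+1 .$$

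*Proof.* For $p\le n/\log^4n$, use Lemma 4. Let $p$ be larger, and condition on the map. W.o.p. each individual has at most $\log n$ crossovers, and each stretch of length $\log^2n/n$ contains at least one and $\lessapprox1$ training crossovers.

Call $j$ a *knot* if $j\in\{1,p\}$ or if interval $j$ contains a crossover. For consecutive knots $j<j'$, the columns $X_j,\dots,X_{j'-1}$ coincide, and $b$ is constant on these indices. Averaging $\beta$ over these runs leaves $X\beta$ unchanged. By Lemma 3(i), it changes $\beta$ by $\lessapprox1/n$ in squared $\Sigma$-norm. It thus suffices to prove
$$(u'Xb)^2\lessapprox n\|b\|^2_\Sigma$$
for every $b$ that is constant on the runs, and every unit vector $u$ in the span of the $P^{(s)}$, $s\in\mathcal H$.

Let $\Delta_j$ be the sum of the distances from knot $j$ to its neighbouring knots. The tail sums $B$ of $b$ are affine between knots. So by Lemma 3(i), $\|b\|_\Sigma^2\gtrsim B_1^2+p^{-1}\sum_{\rm knots}\Delta_jB_j^2$. Moreover, $Xb=B_1X_1+\sum_{j\ge2}B_j(X_j-X_{j-1})$. The Cauchy–Schwarz inequality gives
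$$(u'Xb)^2\lessapprox n\|b\|_\Sigma^2\Big(1+\sum_i\kappa_iu_i^2\Big), \tag{16}$$
where $\kappa_i$ is the largest value of $p/(n\Delta_j)$ over the intervals $j$ in which individual $i$ has a crossover, or $0$ if there is none.

If $\kappa_i>t$, then a crossover of $i$ lies within $C/(nt)$ of an end of the chromosome or of two other crossovers. For $t=n/K$, the expected number of such crossovers is $O(K^2/n)=o(1)$. So we may assume $\max_i\kappa_i\le n/K$.

Group the intervals into $\asymp K$ cells of $\asymp p/K$ consecutive intervals. We claim that w.o.p., for every cell and every dyadic $t\in[1,n/K]$,
$$\#\{i:\kappa_i>t\text{ and }i\text{ has a crossover in the cell}\}\lessapprox n/(Kt). \tag{17}$$
Suppose that $i$ has a crossover in the cell. Call $\{i,i'\}$ a witness if some crossover of $i$ is within $C/(nt)$ of a crossover of $i'\ne i$. Call $\{i\}$ a witness if some crossover of $i$ is that close to an end, or to another of its own crossovers. The expected number of witnesses is $\chi\lesssim n/(Kt)$. By independence of the individuals, $q$ disjoint witnesses exist with probability at most $\chi^q/q!$. W.o.p. each individual belongs to $\lessapprox1$ witnesses. Taking $q=\lceil6\chi+\log^2n\rceil$ proves (17).

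Write $u=Xc$, with $c$ in the span of the $Q^{(s)}$, $s\in\mathcal H$. Then $c'(\hat\Sigma+E_K^{-1})c\le2/n$, so $c'(\Sigma+E_K^{-1})c\le4/n$ by Lemma 4. By (1) and Lemma 3(i), the tail sums $C_j$ of $c$ satisfy
$$\sum_{\rm cells}\Big(C_1^2+\max_{j\in\rm cell}C_j^2\Big)\lesssim K\|c\|_\Sigma^2+\frac pK\|c\|^2\lesssim\frac Kn .$$
Now $|u_i|\le|C_1|+2\sum|C_j|$, the sum being over the crossovers of $i$. Hence (17) gives $\sum_{\kappa_i>t}u_i^2\lessapprox1/t$. Summing over dyadic $t$ yields $\sum\kappa_iu_i^2\lessapprox1$, and (16) concludes the proof. $\square$

Take any rule, and let $a$ be the minimizer in (3). By (3), (4) and (5),
$$\mathbb E\|a\tilde\beta-\beta\|_\Sigma^2\lesssim\mathcal L. \tag{18}$$
We have $P^{(s)\prime}X(a\tilde\beta)=a_s(\theta_s+\epsilon_s)$, where $a_s=aw_s1_{s\in S}$ and the $\epsilon_s=P^{(s)\prime}\varepsilon$ are i.i.d. $N(0,1)$ given the design. After changing signs, assume $\theta_s\ge0$. Let $\mathrm{err}_s=|a_s(\theta_s+\epsilon_s)-\theta_s|$.

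Let $\mathcal G=\{s\in\mathcal H:\theta_s\ge1\}$ and $q=\lfloor\#\mathcal G/2\rfloor$. By monotonicity of the weights, one of the following holds.

- We have $aw_s\ge1$ on the first $q$ elements of $\mathcal G$. There $a_s=0$ or $a_s\ge1$, so $\epsilon_s\ge1/2$ implies $\mathrm{err}_s\ge1/2$.
- We have $aw_s\le1$ on the last $q$ elements of $\mathcal G$. There $-1\le\epsilon_s\le-1/2$ implies $\mathrm{err}_s\ge1/2$.

Thus $4\sum_{\mathcal G}\mathrm{err}_s^2$ is at least the minimum of two independent binomial variables, each with $q$ trials and a fixed success probability. This holds however the rule depends on $\varepsilon$. Hence $\mathbb E_\varepsilon\sum_{\mathcal G}\mathrm{err}_s^2\gtrsim\#\mathcal G-1$. Furthermore,
$$\#\mathcal G\ge\#\{s\in\mathcal H:|\theta_s^0|\ge2\}-\sum_s(\theta_s-\theta_s^0)^2 .$$
Restricting to the designs of Lemma 5 costs only $o(K)$ in Lemma 1. Combining these two lemmas with (4), (5) and (18) gives $K\lessapprox n\mathcal L+1$. Since $K\gtrsim n^{1/4}/\log n$, we get $\mathcal L\gtrapprox K_0/n$. Together with (4), this is the theorem. $\square$

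### 5.5. Proof of Theorem 2

**Lower bound.** For $p\le100\sqrt n$, use (4). For $p>n/\log^4n$, use Theorem 1, since then $K_0\gtrapprox\sqrt n$.

In between, work on the event of Lemma 4 with $\tau=0$. Put $K=\lceil\sqrt n\rceil$ and keep the notation $a_s$, $\epsilon_s$, $\mathrm{err}_s$. The sequence $a_s$ is now nonincreasing, so there are three cases.

- If $a_K\ge1$, then $\mathrm{err}_s\ge1$ whenever $s\le K$ and $\epsilon_s\ge1$.
- If $a_K<1$ and $a_{2K}\ge1/2$, then $\mathrm{err}_s\ge1/2$ whenever $K<s\le2K$ and $\epsilon_s\le-1$.
- If $a_{2K}<1/2$, then $\mathrm{err}_s\ge\theta_s/2$ whenever $s>2K$ and $\epsilon_s\le0$.

The three resulting lower bounds on $\sum\mathrm{err}_s^2$ are independent. Each is $\gtrsim\min(K,\sum_{s>2K}\theta_s^2)$ with probability bounded below; for the third, this follows from the symmetry of the noise. With (4), (5) and (18), we obtain
$$n\mathcal L\gtrsim\mathbb E\min\Big(K,\sum_{s>2K}(\theta_s^0)^2\Big).$$

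The last sum is at least $(\beta_1^\star)^2\operatorname{dist}(X_{k_1},V)^2$, where $V$ is spanned by $P^{(1)},\dots,P^{(2K)}$ and $\sum_{a\ge2}\beta_a^\star X_{k_a}$. This space has dimension at most $3K$ and does not depend on $k_1$.

We claim that $\operatorname{dist}(X_j,V)^2\ge cn/K$ for at least half of the indices $j\ge2$. Otherwise, we can choose $6K$ indices that violate this bound and are mutually separated by $\gtrsim p/K$. Lemma 3(i) gives $\|b\|_\Sigma^2\gtrsim\|b\|^2/K$ for every $b$ supported on them. The corresponding submatrix of $X$ thus has $6K$ squared singular values $\gtrsim n/K$. By the Eckart–Young theorem, the squared distances of its columns to $V$ sum to $\gtrsim n$. This is a contradiction for small $c$. Hence $n\mathcal L\gtrsim\min(K,n/K)\asymp\sqrt n$.

**Upper bound.** Let $K=\min(p,\sqrt n)$ and $\tau=1/E_K=\lambda/n$. Let $\beta_\tau$ minimize $\|b-\beta\|_\Sigma^2+\tau\|b\|^2$. The minimum equals $\beta'(\Sigma^{-1}+E_K)^{-1}\beta$, which is $\lesssim1/K$ by Lemma 3(ii). The Ridge estimator $\hat\beta$ satisfies
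$$(\hat\Sigma+\tau)(\hat\beta-\beta_\tau)=\tfrac1nX'(X^\star\beta^\star-X\beta_\tau)-\tau\beta_\tau+\tfrac1nX'\varepsilon .$$
Therefore
$$\mathbb E\|\hat\beta-\beta_\tau\|_{\hat\Sigma+\tau}^2\lesssim\mathbb E\Big[R(\beta_\tau)+\tau\|\beta_\tau\|^2+\tfrac1n\operatorname{tr}\hat\Sigma(\hat\Sigma+\tau)^{-1}\Big]\lesssim\frac1K+\frac Kn ,$$
where the trace is bounded by concavity and Lemma 3(iii). Lemma 4 and (3) give $\mathcal L\lesssim1/K+K/n\asymp p^{-1}+n^{-1/2}$. $\square$

### 5.6. Proof of Theorem 3

If $p>n/\log^4n$, then $\mathcal E\gtrapprox n^{-1/2}$, and Theorem 2 applies.

Otherwise, let $t=\log n$ and $y_s=\theta_s+\epsilon_s$. If $|\epsilon_s|\le t/2$, then
$$\big(y_s1_{|y_s|>t}-\theta_s\big)^2\le9\min(\theta_s^2,t^2).$$
In all cases the left side is at most $(t+|\epsilon_s|)^2$, so the event $|\epsilon_s|>t/2$ contributes negligibly. On the event of Lemma 4 with $\tau=0$,
$$R(\tilde\beta)\le2R(\beta)+\frac4n\sum_s\big(y_s1_{|y_s|>t}-\theta_s^0\big)^2 .$$
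Off this event, we use $1-\tilde\rho_g\le2$. By (3), (5) and Lemma 2,
$$\mathcal L\lessapprox\frac1p+\frac1n\,\mathbb E\sum_s\min\big((\theta_s^0)^2,1\big)\lessapprox\frac1p+\frac{K_0}n . \qquad\square$$
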